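# LaserTank is PSPACE-hard on average on sparse random boards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rational number $0<\alpha<1$, and scatter $\lfloor n^\alpha\rfloor$ mirrors, solid blocks and movable blocks uniformly at random on an $n\times n$ LaserTank board. We show that, unless $\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time algorithm decides whether the puzzle is solvable with error probability at most $n^{-C}$, where $C$ is an absolute constant. The reason is that a fixed number of well-placed pieces can force the player to assemble a computer from the random ones. The polynomially small error is necessary, since most of these boards are solvable.

## 1 Introduction

LaserTank is a puzzle game in which a laser bounces off mirrors and pushes pieces around a grid. Alexandersson and Restadh [1] proved it NP-hard, even when the tank stays in one column. Many related games are PSPACE-complete, among them *Sokoban* [5], *Rush Hour* [7] and *Push-1* [6, 13]. These are worst-case results about boards where every gadget is placed by hand. They leave open whether a board drawn at random can be solved quickly.

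A *random board with $m$ pieces* is an $n\times n$ board obtained as follows. The tank is put on a uniformly random cell of the first column. The goal and $m$ further pieces are put on distinct, uniformly random other cells. Each of these pieces is, independently and with equal probability, a solid block, a movable block or one of the four mirrors. This is the uniform distribution on all such boards. Our main result is the following.

**Theorem 1.** *There is a constant $C$ such that, for every rational $0<\alpha<1$, the following are equivalent.*

*(a) Some randomized polynomial-time algorithm decides whether a random board with $\lfloor n^\alpha\rfloor$ pieces is solvable, with error probability at most $n^{-C}$ for all large $n$.*

*(b) $\mathrm{BPP}=\mathrm{PSPACE}$.*

Suppose that an always correct algorithm has a running time $T$ on these boards with $\mathbb E[T^\varepsilon]\le n^{O(1)}$ for some $\varepsilon>0$. Cutting it off at a suitable polynomial gives (a), by Markov's inequality. So unless $\mathrm{BPP}=\mathrm{PSPACE}$, the problem cannot be solved in expected polynomial time, nor in average polynomial time in the sense of Levin [9]. Our constant $C$ is very large, and the theorem is best possible apart from its value:

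**Proposition 1.** *For every $0<\alpha<1$ there is $\gamma>0$ such that a random board with $\lfloor n^\alpha\rfloor$ pieces is solvable with probability $1-O(n^{-\gamma})$.*

Average-case completeness under uniform distributions is known for a few NP problems, such as tiling [9], bounded Post correspondence [8] and a graph coloring problem [10]. Livne [12] obtained it for all natural NP-complete problems, but with distributions tailored to the reduction. To our knowledge, Theorem 1 is the first proof that a puzzle game is PSPACE-hard on uniformly random boards.

As in the work of Levin and Venkatesan [10], we plant a structure that occurs by chance with inverse-polynomial probability. On a sparse board this allows only a constant number of pieces. What makes LaserTank special is that a few pieces can act on the whole board. The planted pieces force the player to build a memory from the random mirrors, to load it with the random blocks, and to run a computation whose input is the order in which the random pieces happen to lie.

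We should explain how this relates to the NP-completeness stated in [1]. Lemma 1 of [1] verifies a solution in time polynomial in its length, but does not bound that length. With only mirrors and solid blocks, the bound holds because each mirror can move in just two directions. With movable blocks, our reduction shows that it fails unless $\mathrm{NP}=\mathrm{PSPACE}$.

### 1.1 Short background on average-case hardness

We need a PSPACE function whose values at random points determine the answer to any quantified Boolean formula. The construction is standard, see [3, 4, 11, 15]. Let $g(x)=1$ if the bit string $x$ encodes a true formula, and $g(x)=0$ otherwise. Put $\ell(r)=(r+1)\lceil\log_2(r+2)\rceil$.

**Lemma 1.** *There is a Boolean function $f$, computable in polynomial space, with the following property. From $x\in\{0,1\}^r$ one can sample, in polynomial time, $2(r+1)$ strings $y$, each uniform in $\{0,1\}^{\ell(r)}$, whose values $f(y)$ sum to $g(x)$ modulo $2$.*

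*Proof.* Let $\mathbb F$ be the field with $2^{\lceil\log_2(r+2)\rceil}$ elements, and let $\hat g:\mathbb F^r\to\mathbb F$ be the multilinear extension of $g$. Fix an $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$, and set $f(a,u)=\varphi(u\hat g(a))$ for $(a,u)\in\mathbb F^r\times\mathbb F$. Take distinct nonzero $\theta_0,\dots,\theta_r\in\mathbb F$. Interpolation gives constants $\lambda_j$ with $\hat g(x)=\sum_j\lambda_j\hat g(x+\theta_ja)$ for every $a$. Hence
$$g(x)=\sum_{j=0}^r\big(f(x+\theta_ja,\,u)+f(x+\theta_ja,\,u+\lambda_j)\big).$$
Now choose $a$ and $u$ uniformly. ∎

## 2 LaserTank

We use the rules of [1]. The tank faces right. In each turn it either steps up or down to an empty cell, or fires. The beam is reflected by the slanted side of a mirror. It ends at a solid block ■, a movable block ⊡, a flat side of a mirror, or the edge of the board. A movable block or mirror on which it ends is pushed one step, provided that the next cell is on the board and empty. The player wins by hitting the goal. From now on, *block* means movable block.

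We name a mirror $(v,h)$ after the vertical and horizontal directions that its slanted side faces:

◣ = (up, right), ◢ = (up, left), ◤ = (down, right), ◥ = (down, left).

Write $-d$ for the direction opposite to $d$. A $(v,h)$ mirror is pushed by beams traveling in direction $v$ or $h$. It turns direction $-v$ into $h$, and $-h$ into $v$. Beams can be traced backwards, so a beam never returns along its own path.

*Example 1.* Let the goal be at $(x_0,y_0)$, with $y$ increasing upwards. Let ◤, ◥, ◢ be at $(x_1,y_1)$, $(x_2,y_2)$, $(x_3,y_3)$, where $x_1<x_2<x_3<x_0$ and $y_3<y_0<y_1<y_2$. Suppose that no other piece lies in these rows and columns, or in the first column. From row $y_1$, push ◤ to column $x_2$. From row $y_2$, push it down to row $y_0$. From row $y_0$, push it to column $x_3$. A shot along row $y_3$ now hits the goal.

*Proof (of Proposition 1).* Let $m=\lfloor n^\alpha\rfloor$, $t=\lfloor n^{\min(\alpha,1-\alpha)/2}\rfloor$ and $\delta=t^{-1/3}$, and place the pieces one at a time. With probability $1-O(tm/n)$, the tank is alone in its column, and neither the goal nor any of the first $t$ pieces shares a row or column with another piece. With probability $1-O(\delta)$, the goal is at distance at least $\delta n$ from all edges. In that case, choose three squares of side about $\delta n/4$, positioned like the mirrors of Example 1. Each contains a mirror of the right kind among the first $t$ pieces, except with probability $e^{-\Omega(t\delta^2)}$. ∎

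Our first task is to dictate which shots the player may take. A *wire* is a path for the beam, guided by mirrors. Wires may cross in empty cells. Any finite family of connections can therefore be wired, by giving each connection its own rows and columns.

**The latch gadget** is shown in Fig. 1. It resembles the doors of [16] and the input/output gadgets of [2].

```
↑ · ↓ · ↑ · ↑ ↓
· ◤ ◢ ◤ ◢ ◤ ◢ ·
◣ · · · · · · ◢
◤ ⊡ · · · · · ◥
· ◣ ◥ ◣ ◥ ◣ ◥ ·
↑ · ↓ · ↑ · ↑ ↓
```

**Fig. 1.** A latch with two keys. Arrows show the forward directions of the wires.

One block is confined to a rectangle of height two. The *gate* wire runs right along the lower row, and the *check* wire runs left along the upper row. The *reset* wire runs down the first column. Any number of *key* wires run up the third, fifth, … columns.

The latch is *open* if the block is in the upper row, and *closed* otherwise. A beam passes the gate only if the latch is open, and passes the check only if it is closed. We never send a beam backwards along a reset, so only a forward beam along a key can open a latch.

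A latch in the position of Fig. 1 is *at rest*, and obstructs no key. To open it, push the block along the gate to a key and fire along that key. To return it to rest, use the check and then the reset.

**The controller gadget** is a box with solid walls that contains the tank and the goal. It has openings called *ports*. It also has one *relay*, which is a wire that enters the box and leaves it again.

A *program* is a finite directed graph with a start node and a final node. Every non-final node carries one of two instructions.

- `fire` $p$: the player sends any number of shots, possibly none, out of port $p$.
- `test` $p\to q$: the same, but the player may move on only if some shot has entered $q$. Here $q$ is another port or the entrance of the relay.

A shot that enters a port ends there. A shot that enters the relay may continue or be stopped, as the player wishes. An *execution* is a walk from the start node together with the shots chosen along it.

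**Lemma 2.** *For every program there is a controller with the following property. When it is placed against the left edge of a board, the board is solvable if and only if some execution reaches the final node.*

*Proof.* The first group of latches consists of $A_u$ and $P_u$ for every node $u$, and $L_p$ for every port $p$. The second group consists of $A_e$ and $P_e$ for every edge $e$, and $D_e$ for every edge that leaves a test. For each port $q$, and for the relay, let the *detector* of $q$ be a wire through a key of each $D_e$ whose test has target $q$. The relay is just its detector. The following wires start in the tank's column.

1. One wire passes the checks of the whole first group, and then a key of each $A_u$.
2. One wire passes the checks of the whole second group, beginning with the $D_e$, and then a key of each $A_e$.
3. For each node $u$, a wire passes the gates of $A_u$ and $P_u$. It then passes a key of $P_e$ for each edge $e$ leaving $u$, and last a key of $L_p$, where $p$ is the port that $u$ fires. For the final node it ends at the goal instead.
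4. For each edge $e=(u,u')$, a wire passes the gates of $A_e$, $P_e$ and $D_e$ (if present), and then a key of $P_{u'}$.
5. For each port $p$, a wire passes the gate of $L_p$, runs backwards along the detector of $p$, and leaves the box at $p$.
6. Every reset has its own wire.

All remaining wire ends, and all remaining rows of the tank, are closed off by solid blocks. There is a mirror directly behind each opening, so no piece gets into the box. Beams in the box follow wires, so its mirrors never move. Initially $A_u$ and $P_u$ are open for the start node, and all other latches are at rest.

Consider any play. Call a node or edge *live* if all of its latches are open, and call the most recently live node *current*. By wires 1 and 2, an $A$-latch opens only when its whole group is closed. So each group has at most one open $A$-latch, and a node $u$ can become live only by the opening of $P_u$.

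Suppose that the current node changes from $u$ to $u'$ at time $t$. All $L_p$ were closed when $A_{u'}$ was last opened. No node has been live since then, so they are still closed at time $t$. By wire 3, shots therefore only ever leave the box through the port of the current node.

At time $t$, some edge $e$ into $u'$ is live. Let $t_0$ be the last time $A_e$ was opened. Between $t_0$ and $t$ no other edge is live, so no node other than $u'$ can become live. Hence $u$ is current throughout this interval. The latch $P_e$ was opened in the interval, so $e$ leaves $u$. If $u$ is a test, then $D_e$ was also opened in the interval, so a shot entered the target. Thus the current nodes form an execution, and the goal can be hit only at the final node.

Conversely, we follow a given execution. Suppose that $A_u$ and $P_u$ are open, all other latches are at rest, and the next edge is $e=(u,u')$. Open $L_p$, $A_e$ and $P_e$, in this order. Fire the shots of the instruction, omitting those that are stopped in the relay. If $u$ is a test, open $D_e$ with an extra copy of the shot that enters the target, and then push its block off the key with one shot along wire 2. Return the first group to rest, in the order of wire 1. Open $A_{u'}$ and $P_{u'}$, and return the second group to rest. ∎

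We call a beam *blocked* if it ends on a piece $Q$, and neither $Q$ nor the cells through which $Q$ can be pushed lie on the earlier part of the beam. All further shots from the same port then end on $Q$. So a test cannot be passed if its first shot is blocked, reaches the edge of the board, or enters the wrong port.

### 2.1 The layout

Fix a deterministic Turing machine $\mathcal M$ that works within the cells of its input, a word over $\{0,1,\square\}$. Choose $k\ge3$ so that a tape symbol, together with an optional state, can be encoded in $k$ bits. Our program will depend only on $\mathcal M$. Let $\rho$ be a constant that is large compared with its controller and wiring. The top $\rho$ rows, the middle $\rho$ rows and the bottom $\rho$ rows of the board are *reserved*.

Let $\Delta$ be a set of pieces on the board, which we call *debris*, and let $N=kM$ for an integer $M\ge1$. Number the pieces by their columns $c_1\le c_2\le\cdots$, and put $c_0=0$. The first $100N$ pieces are the *west* pieces, the next $100N$ are the *east* pieces, and the next $6N$ are the *input* pieces.

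Suppose that exactly $N$ input pieces are blocks. Reading the input pieces from right to left, let $z_j$ be the parity of the number of non-blocks before the $j$th block. Divide the blocks into $M$ consecutive groups of $k$. In each group, consider the run of non-blocks between the first and second block, and the run between the second and third. The group has letter $0$ if the lengths of these runs are (even, odd), letter $1$ if they are (odd, even), and letter $\square$ otherwise. This is von Neumann's unbiasing trick [14]. The letters form a word $w(\Delta)$ of length $M$, and each letter is determined by the $k$ bits $z_j$ of its group.

We say that $\Delta$ is *good* if the following hold.

- **(G1)** Each of the first $206N$ pieces is alone in its row, and this row is not reserved.
- **(G2)** $c_{j+1}-c_j\ge 6N+\rho$ for $0\le j\le206N$.
- **(G3)** The west pieces include $3N$ mirrors ◤ above the middle rows and $3N$ mirrors ◣ below them. The east pieces include $3N$ mirrors ◥ above and $3N$ mirrors ◢ below.
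- **(G4)** Exactly $N$ input pieces are blocks.
- **(G5)** At least $M/4$ letters of $w(\Delta)$ differ from $\square$.

Given good debris, we mark four *zones* of columns. From left to right they are:

- *West*, spanned by the west pieces;
- *Shop*, consisting of $6N+1$ columns without debris;
- *East*, spanned by the east pieces;
- *Scan*, spanned by the input pieces and one more column on each side.

By (G2), there is room for several empty columns between zones, and for a debris-free *margin* of constant width on each side of the four zones. The controller stands in the left margin, in the middle rows.

**The lane gadget** is a horizontal segment with a *stop* at each end. The left stop is a ◤ on top of a ◢, and the right stop is a ◥ on top of a ◣. A stop lets a beam through, shifted by one row, but does not let pieces through. A vertical beam can only hit a stop on a flat side.

From the stops, wires run horizontally to the margins. The left wire continues to a port. The right wire returns to the left margin along its own row, above all lanes, and continues to another port. We denote these ports by $Y[\text{right}]$ and $Y[\text{left}]$, after the direction in which their shots run along the lane $Y$. We write `test` $Y$ for `test` $Y[\text{left}]\to Y[\text{right}]$.

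**The slider gadget** is a lane with one $(v,\text{left})$ mirror on it, and we say that the slider *faces* $v$. A shot from the right pushes the mirror one step left; `advance` $G$ means firing this port of the slider $G$. A shot from the left leaves the lane vertically, in direction $v$. In all other instructions, $G$ stands for this second port. A beam that reaches the mirror in direction $-v$ enters the port $G$.

The lanes are listed from top to bottom in Fig. 2. Each has its own pair of reserved rows.

| Rows | Lanes | Columns spanned |
|---|---|---|
| top | sliders $W_{\rm down}$, $G_{\rm down}$, $E_{\rm down}$, facing down | West, Shop, East respectively |
| top | slider *Take*, facing down | Scan |
| middle | $H_{\rm down}$ | West to East |
| middle | $R_i^1,\ Y_i^1,\ Y_i^0,\ R_i^0$, for $i=1,2,3$ | Shop and the next column to its right |
| middle | $H_{\rm up}$ | West to East |
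| bottom | $X$ | Shop to Scan |
| bottom | sliders *End* and *Skip*, facing down | Scan |
| bottom | slider *Cursor*, facing up | Scan |
| bottom | sliders $W_{\rm up}$, $G_{\rm up}$, $E_{\rm up}$, facing up | West, Shop, East respectively |

**Fig. 2.** The planted lanes. All stops lie outside the zones.

There are two exceptions to the wiring. The right wire of $H_{\rm up}$ returns *below* all lanes. The Cursor has no ports: its left wire leads through the relay to its right wire. A downward beam that hits the Cursor thus enters the relay and, if it continues, moves the Cursor one step left.

Each slider starts in the rightmost column of its zone, except that the Cursor starts one column further left and End starts in the leftmost column. One block, the *clock block*, is planted in the last cell of $Y_3^0$, just outside the Shop.

The number of planted pieces, besides the tank and the goal, is a constant $K$ that depends only on $\mathcal M$. All of them lie in reserved rows, and no debris lies on a lane or wire. By (G1), a vertical beam that is reflected by an unmoved debris mirror in one of the zones runs to the edge of the board.

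### 2.2 Gadgets made from debris

**The snake gadget** is the path in Fig. 3. Snake $i$ starts at the port $\sigma_i=R_i^1[\text{left}]$ and alternates between $R_i^1$ and $R_i^0$ along vertical *rungs*. A rung traversed in direction $v$ begins at a $(v,\text{right})$ mirror and ends at a $(-v,\text{left})$ mirror.

```
R¹   ← ◥ · · ◤ ← ← ◥ · · ◤ ←   σ
Y¹   · ↑ · · ↓ · · ↑ · · ↓ ·
     · ↑ · · ↓ · · ↑ · · ↓ ·
Y⁰   · ↑ · · ↓ · · ↑ · · ↓ ·
R⁰   · ◣ ← ← ◢ · · ◣ ← ← ◢ ·
```

**Fig. 3.** A snake with two pairs of rungs. The vertical spacing is schematic.

The player builds the snakes with three routines.

- `align`: `advance` $G_{\rm down}$; `advance` $G_{\rm up}$; `test` $G_{\rm down}\to G_{\rm up}$.
- `fetch`$(v,h,q)$: `advance` $Z$; `fire` $Z$; `fire` $H_v[h]$; `test` $H_v[-h]\to q$. Here $Z=W_v$ if $h=\text{right}$, and $Z=E_v$ if $h=\text{left}$.
- `rung`$(i,v)$ consists of the following steps, where $R=R_i^0$ if $v=\text{down}$ and $R=R_i^1$ if $v=\text{up}$:
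  1. `align`;
  2. `fetch`$(v,\text{right},G_{-v})$;
  3. `fire` $G_v$; `test` $\sigma_i\to G_{-v}$;
  4. `fetch`$(-v,\text{left},\sigma_i)$;
  5. `fire` $G_{-v}$; `test` $R[\text{right}]\to\sigma_i$.

A *round* executes `rung`$(i,\text{down})$ for $i=1,2,3$, and then `rung`$(i,\text{up})$ for $i=1,2,3$. The program begins with one or more rounds, followed by `align`.

**Lemma 3.** *Suppose that an execution completes this part with $c$ rounds. Then $c\le N$, each snake has $c$ pairs of rungs, and $G_{\rm down}$ and $G_{\rm up}$ face each other across an empty column to the left of all rungs. Apart from advancing sliders, only the mirrors of the rungs have moved. Some execution achieves $c=N$.*

*Proof.* We show by induction that a completed `rung` adds one rung, strictly to the left of all earlier ones, and has no other effect except on sliders.

*Step 1.* A vertical beam that enters the column of a finished rung from outside meets a flat side and is blocked. So `align` succeeds only if both sliders stand in the same empty column $x$. Sliders only move left, so $x$ is to the left of all rungs.

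*Steps 2 and 4.* Consider `fetch`$(v,h,q)$. The column of $Z$ contains at most one debris piece $Q$, and possibly the opposite slider. Firing $Z$ can move only $Q$, and only if $Q$ is a block or faces $v$. The return wire of $H_v$ runs behind $Z$, so the beams of $H_v$ can meet $Q$ only on the lane itself.

If $Q$ does not end up on $H_v$, the test beam enters the other port of $H_v$. If $Q$ is a block, the test is blocked. If $Q$ is a $(v,-h)$ mirror, then `fire` $H_v[h]$ is reflected along the column of $Z$ and moves nothing, and the test is blocked. Hence $Q$ is a $(v,h)$ mirror, pushed along $H_v$ to some column $x'$.

The test beam turns at $Q$ and follows column $x'$ in direction $v$. If $x'\ne x$, one of the following happens:

- it reaches the edge of the board, directly or by way of a debris mirror;
- it is blocked by debris, a stop, a finished rung or the clock block;
- it enters the port of a slider of West or East.

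None of these passes the test, so $x'=x$. In step 2 the beam then reaches $G_{-v}$. In step 4 it hits the first mirror of the new rung and runs backwards along the snake to $\sigma_i$.

*Step 3.* The new mirror is pushed along column $x$ and stays between the two sliders. In this range, the beam from $\sigma_i$ meets column $x$ only on the lane where the snake currently ends. The test succeeds exactly when the mirror is on that lane. Otherwise the beam enters the port at the left end of the lane.

*Step 5.* The second mirror is pushed along column $x$ towards the first. If it is on $R$, the test beam follows the new rung backwards and reaches $\sigma_i$. Otherwise the beam passes column $x$ and is blocked by the right-facing mirror of the snake's previous rung. If there is no previous rung, then $R=R_i^0$ and the beam enters $R_i^0[\text{left}]$. Either way the test fails.

This completes the induction. The $6c$ rungs and the final empty column occupy distinct columns of the Shop, so $c\le N$. For the last claim, use the columns of the Shop one by one from the right, and fetch the mirrors given by (G3) from right to left. ∎

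The sliders $G_{\rm down}$ and $G_{\rm up}$ are never advanced again. The column between them is the *shaft* $V$. It crosses $X$ and all lanes $Y_i^b$. We write `fire` $V$ for firing both sliders in turn, and `test` $V$ for `test` $G_{\rm down}\to G_{\rm up}$. Similarly, `test` $S_i$ means `test` $\sigma_i\to R_i^1[\text{right}]$. Each of these tests, like a test of a lane, fails if there is a block on its path.

**The stack gadget** is snake $i$, for $i=1,2$. Its content is the sequence of blocks on its rungs, in the order of the beam from $\sigma_i$. The first block is the top. Only the top block can be hit from $\sigma_i$, and no block can pass another or leave its rung by such shots.

A block that arrived along $Y_i^{1-b}$ has *label* $b$. It moves along its rung in one direction only. Once it has left $Y_i^{1-b}$, the only lane it can reach is therefore $Y_i^b$. The stack has two routines.

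- `put`$(i,b)$: `fire` $V$; `fire` $Y_i^{1-b}[\text{right}]$; `test` $V$; `fire` $\sigma_i$; `test` $Y_i^0$; `test` $Y_i^1$.
- `get`$(i,b)$: `fire` $\sigma_i$; `fire` $Y_i^b[\text{left}]$; `fire` $V$; `test` $Y_i^0$; `test` $Y_i^1$.

**The clock gadget** is snake $3$ together with the clock block. It has the following routines.

- `rewind`: `fire` $Y_3^0[\text{left}]$; `test` $V$.
- `half`$(b)$: `fire` $Y_3^b[\text{right}]$; `fire` $\sigma_3$; `test` $Y_3^b$; `fire` $Y_3^{1-b}[\text{right}]$; `test` $S_3$.
- `tick`: `half`$(0)$; `half`$(1)$.

The program calls `put` only when the shaft holds at most one block, and calls the other routines only when it is empty. Between routines, the lanes of both stacks are empty, and the clock block is on $Y_3^0$ and off the shaft.

**Lemma 4.** *Completed routines preserve these conditions, and have the following effects.*

*(i) `put`$(i,b)$ moves the block in the shaft, if there is one, to the top of stack $i$ with label $b$. If the shaft is empty, the content is unchanged.*

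*(ii) `get`$(i,b)$ either leaves the content unchanged and the shaft empty, or moves the top block to the shaft. In the second case that block had label $b$.*

*(iii) At most $c$ ticks follow a `rewind` before the next one.*

*If $c=N$, the player can make $N$ ticks after each `rewind`, and can use each stack as an ordinary stack of capacity $N$.*

*Proof.* In (i), a block in the shaft must move onto $Y_i^{1-b}$ for `test` $V$ to succeed. The last tests force it off that lane. So it is hit from $\sigma_i$, and is therefore the first block on the snake. If the shaft is empty, the top block may move along its rung, but it must end off both lanes.

In (ii), only the top block can move. It must end off both lanes, so it either stays on its rung or passes along $Y_i^b$ into the shaft.

In `half`$(b)$, the first test forces the clock block to leave $Y_3^b$ along a rung. The second forces it off that rung, to the right along $Y_3^{1-b}$. Successive halves thus use distinct rungs, and there are $2c$ rungs. This proves (iii). The block ends to the right of a rung, and hence off the shaft.

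For the last claim, the clock block visits the rungs from left to right. The leftmost rung leads from $Y_3^0$ to $Y_3^1$, and no two rungs of a snake are adjacent, so this is possible. In a stack, keep the $j$th block from the bottom in the $j$th pair of rungs from the left, strictly between the lanes. For label $b$, use the rung that leads from $Y_i^{1-b}$ to $Y_i^b$. ∎

Note that the player may only pretend to `get` a block. A clear shot can certify that a block is absent, but not that it is present. We will rule out such pretense by counting ticks.

**The scanner gadget** reads the input pieces. It uses two routines.

- `skip`: `tick`; `advance` Skip; `test` Skip $\to$ relay.
- `take`$(z)$: `advance` Take; `fire` Take; `fire` $X[\text{left}]$; `test` Take $\to$ relay; `fire` $G_{\rm up}$; `test` $X$; `put`$(1,z)$.

The second part of the program has five stages. Each is a `rewind` followed by any number of calls of `skip` and `take`$(z)$, where $z$ is the parity of the number of skips made so far in all stages. The part ends with `test` End $\to$ relay.

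**Lemma 5.** *If an execution completes the second part, then $c=N$, stack $2$ is empty, and stack $1$ holds $N$ blocks with labels $z_1,\dots,z_N$ from bottom to top. Some execution completes it, with the blocks stored as in the proof of Lemma 4.*

*Proof.* A `skip` succeeds only if Skip is in the column of the Cursor. It moves no debris, and it moves the Cursor by at most one step, since later shots miss the Cursor and reach the edge.

Now consider a completed `take`, and let $x$ be the column of Take. The test beam must reach the Cursor along column $x$. Indeed, End and Skip would block it, and a debris piece would block it or send it to the edge. So any debris piece $Q$ in column $x$ must be removed first.

This can only happen if $Q$ is pushed down to $X$ and then left along $X$. (A ◤ on $X$ may reflect beams downwards, but it stays in column $x$ and blocks the test.) Thus $Q$ is a block or a ◥. To pass `test` $X$, it must then be pushed up the shaft, which is impossible for a ◥. So column $x$ either had no debris, or had a block which is now on top of stack $1$ with label $z$. In both cases the Cursor was in column $x$, and it moves by at most one step.

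The final test succeeds only if the Cursor is in the leftmost column of Scan. Hence some `skip` or `take` was completed at the column of every input piece, in order from right to left. Each of the $5N$ non-blocks requires a `skip`, while Lemma 4 allows at most $5c\le5N$ skips. So $c=N$, there is exactly one skip at each non-block, and there is no other skip. Every input block is therefore taken, and the $j$th one gets label $z_j$.

Conversely, the player can `skip` at the non-blocks and `take` at all other columns, moving the Cursor each time and starting a new stage after every $N$ skips. ∎

### 2.3 The reduction

A *pass* from stack $i$ to the other stack $j$ consists of a `rewind`, then any number of repetitions of

`tick`; `get`$(i,b)$; `put`$(j,b')$,

and finally `test` $S_i$. The player chooses the bits in each repetition. The program can require that the sequence of pairs $(b,b')$ is accepted by any given finite automaton.

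**Lemma 6.** *Given good debris $\Delta$, one can add in polynomial time a tank, a goal and $K$ pieces, so that the resulting board is solvable if and only if $\mathcal M$ accepts $w(\Delta)$.*

*Proof.* Suppose that a pass starts with $N$ blocks in stack $i$ and none in stack $j$. By Lemma 4 it has at most $N$ repetitions, and each removes at most one block from stack $i$. The final test requires that stack to be empty. So there are exactly $N$ repetitions, and each `get` really removes a block with the claimed label. Thus the bits $b$ spell the old content, and the bits $b'$ spell the new content, stored in reverse order. Conversely, the player can carry out every such rewriting that the automaton allows.

Read the content as $M$ symbols of $k$ bits each. Let the first pass replace $z_1\cdots z_N$ by the initial configuration of $\mathcal M$ on $w(\Delta)$. Let each later pass replace a configuration by its successor. A finite automaton can check both relations, reading in either direction. Finally, let the program reach its final node after a pass that writes an accepting configuration.

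This program depends only on $\mathcal M$. By Lemmas 3–5, some execution reaches the final node exactly when $\mathcal M$ accepts $w(\Delta)$. Now apply Lemma 2. ∎

It remains to see that good debris is common. Fix an integer $d$ with $d\alpha>1$ and $d(1-\alpha)>2$.

**Lemma 7.** *Let $n=N^d$ and $m=\lfloor n^\alpha\rfloor$. For large $N$, at least a fraction $1/n$ of all configurations of $m-K$ pieces are good.*

*Proof.* We have $N=o(m)$ and $N^2m=o(n)$. Choose the rows, columns and kinds of the pieces independently and uniformly. The cells are distinct with probability $1-O(m^2/n^2)$, and conditioned on this the configuration is uniform.

Condition (G1) fails with probability $O(Nm/n)$. For (G2), generate the columns by rounding uniform points of $[0,n]$. A given spacing of at most $m$ such points is less than $s$ with probability at most $ms/n$. Hence (G2) fails with probability $O(N^2m/n)$. Each count in (G3) is binomial with mean $(100/12-o(1))N$, so (G3) fails with probability $e^{-\Omega(N)}$.

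Conditions (G4) and (G5) depend only on the kinds of the input pieces, so they are independent of the events above. By Stirling's formula, (G4) has probability $\Theta(N^{-1/2})$. For (G5), extend the kinds of the input pieces to an infinite independent sequence. The runs between blocks then have independent geometric lengths, each even with probability $6/11$. So the letters are independent, and each differs from $\square$ with probability $60/121>1/4$. The probability that (G4) holds and (G5) fails is therefore $e^{-\Omega(N)}$.

Altogether, the debris is good with probability $\Omega(N^{-1/2})$, which exceeds $1/n$. ∎

*Proof (of Theorem 1).* A nondeterministic machine can play LaserTank while storing only the current board. So the problem is in PSPACE by Savitch's theorem, and (b) implies (a) by error reduction.

For the converse, take $f$ from Lemma 1. Choose an increasing polynomial $q$ with $q(r)\ge4\ell(r)$ that bounds the space needed to compute $f$ on $\ell(r)$ bits. On a word of length $M=q(r)$, let $\mathcal M$ extract the string $y$ formed by the first $\ell(r)$ letters other than $\square$, and accept if $f(y)=1$. This fixes $k$ and $K$, independently of $\alpha$. Put $C=3K+7$.

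Given $y\in\{0,1\}^{\ell(r)}$, set $M=q(r)$ and $N=kM$, and take $n$ and $m$ as in Lemma 7. Sample uniformly random good debris with $m-K$ pieces by rejection, which takes expected polynomial time. By (G5), at least $\ell(r)$ of its groups have a letter other than $\square$.

In each of the first $\ell(r)$ such groups whose letter disagrees with $y$, interchange the two runs that define the letter. This keeps the occupied cells, and only permutes the kinds of the pieces on them. These interchanges are commuting involutions on the set of good configurations, and each flips exactly one letter. So if $y$ is uniform, the resulting debris $\Delta$ is again uniform among the good configurations. By Lemma 6 we obtain a board with $m$ pieces that is solvable if and only if $f(y)=1$.

A given board arises from at most $\binom mK\le n^K$ configurations $\Delta$. For uniform $y$, Lemma 7 shows that its probability is at most
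$$\frac{n^{K+1}}{\binom{n^2}{m-K}6^{m-K}}.$$
There are at most $n^3\binom{n^2}{m}6^m$ boards with $m$ pieces. For large $n$, the probability of any board thus exceeds its uniform probability by a factor of at most
$$n^{K+4}(6n^2)^K\le n^{3K+5}.$$

An algorithm as in (a) therefore computes $f(y)$, for uniform $y$, with error probability at most $n^{3K+5-C}=n^{-2}$. Apply it to the $2(r+1)\le n$ strings of Lemma 1. This decides any quantified Boolean formula of large length $r$, in expected polynomial time and with error probability at most $1/n$. Cutting off long runs gives $\mathrm{PSPACE}=\mathrm{BPP}$. ∎

Good debris with a prescribed word can also be written down deterministically. Lemma 6 then gives an ordinary PSPACE-hardness reduction, which justifies the remark about NP in the introduction.

Theorem 1 also holds if the tank may turn and drive in all four directions. Fill the second column of the controller with solid blocks, except at the starts of the wires. Choose these starts in non-adjacent rows, and put a mirror directly behind each. The tank can then enter only these extra cells, and gains no new shots.

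We used $\alpha<1$ to make sure that stray beams reach the edge of the board. On denser boards they meet other pieces, and we do not know whether the theorem remains true for $1\le\alpha<2$.
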